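# A Counting Proof of Local Observability for a Class of Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Lopez, and Müller showed that a two-layer feedforward neural network (FNN) with rectified linear unit (ReLU) activations and unit output weights is locally observable whenever its $n\times n$ weight matrix is non-singular. Their proofs go through the observability rank condition. In this paper, we prove the theorem by comparing three sums of nonnegative numbers. The proof also gives more: $3n$ explicit inputs distinguish the weight matrix from every other matrix except its column permutations. Then, we derive the accompanying input design results from one reconstruction formula. An example shows that the excitation claims in those results require nonzero pre-activations.

## I. INTRODUCTION

A neural network can be trained by regarding its weights as a constant state and applying a state estimator [1]. This raises the question of whether the outputs determine the weights, at least locally. The classical test for smooth systems is the observability rank condition [2], [3].

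Yang, Lopez, and Müller [4] studied this question for two-layer ReLU networks with unit output weights. Their main theorem [4, Th. 1] states that every square non-singular weight matrix is locally observable. They construct $n^2$ inputs, compute the Jacobian of the observability mapping, show that it has full rank, and invoke the rank test. Their later paper [5] treats rectangular weight matrices and selects inputs at which the network is differentiable. Its proof combines a proposition on orthants, a column dependence argument for the Jacobian, and the same test.

Related results appear under the name of identifiability. Stock and Gribonval [6] identify shallow ReLU networks locally, up to rescaling, from finitely many samples. Bona-Pellissier, Malgouyres, and Bachoc [7] give rank tests for deep networks. Both works use the linear structure that appears once the activation pattern is fixed. Xia and Xu [8] construct finite samples, depending on the target, that identify an irreducible shallow ReLU network.

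In this paper, we prove the main theorem of [4] without a Jacobian, a rank test, or a perturbation argument for activation patterns. From [4] we retain the idea of building the inputs from the inverse weight matrix. The new step is to ask for outputs equal to zero: a sum of ReLUs vanishes only if every term does, so one such output constrains all hidden nodes at once. The theorem then reduces to the familiar fact that a square stochastic matrix whose rows have disjoint supports is a permutation matrix. Separately, we use the linearity exploited in [6], [7] to shorten the proofs of [4, Ths. 2 and 3] and [5, Th. 1]. No cited result is used in our proofs.

Section II fixes the setting. Section III contains a motivating example, the proof of the main theorem, and the input design. Section IV illustrates the results numerically.

## II. PRELIMINARIES AND SETUP

We write $\mathbb Z_{[1,n]}=\{1,\dots,n\}$. The symbols $\mathrm I_n$, $\mathbf 1_n$, and $e_i$ stand for the identity matrix, the all-ones vector, and the $i$th standard basis vector. The Kronecker and element-wise products are $\otimes$ and $\circ$. Let $\sigma(a)=\max(0,a)$, and let $\chi(a)$ equal $1$ for $a>0$ and $0$ otherwise. Both functions act element-wise on matrices.

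### A. Two-layer Feedforward Neural Networks

An FNN with $m$ inputs, $n$ hidden nodes, and weight matrix $W=[w_1,\dots,w_n]\in\mathbb R^{m\times n}$ has the output

$$h(W,u)=\sum_{j=1}^n\sigma(u^\top w_j).\tag{1}$$

As in [4], we view $W$ as the state of the system $W_{t+1}=W_t$, $y_t=h(W_t,u_t)$. An input sequence is stored as $U=[u_1,\dots,u_N]^\top$. The entries of $UW$ are the *pre-activations*, and the output sequence is

$$\mathscr H_U(W)=\sigma(UW)\mathbf 1_n .$$

### B. Local Observability

**Definition 1** ([4]). The input $U$ is *persistently exciting* (PE) for $W$ if $\mathscr H_U(W')\ne\mathscr H_U(W)$ for all $W'\neq W$ in some neighborhood of $W$. The state $W$ is *locally observable* if such an input exists.

The *observability rank condition* holds at $W$ under $U$ if the Jacobian of $\mathscr H_U$ at $W$ has rank $mn$. Following [4], the Jacobian is computed with the convention $\sigma'=\chi$, also at zero.

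## III. LOCAL OBSERVABILITY ANALYSIS OF FNNS

We first show why it pays to work with the outputs themselves. Then, we prove the main theorem and turn to input design.

### A. Motivating Example

**Example 1.** Let $m=n=3$ and let $W$ be non-singular. The proof of [4, Th. 1] uses $U=BW^{-1}$, where the $k$th block $B_k$ of $B$ has $k$th row $e_k^\top$ and $i$th row $(e_k-e_i)^\top$ for $i\ne k$. For $0\le\varepsilon\le 1/2$, let

$$X_\varepsilon=\begin{bmatrix}1-\varepsilon&\varepsilon&-\varepsilon\\-\varepsilon&1-\varepsilon&\varepsilon\\ \varepsilon&-\varepsilon&1-\varepsilon\end{bmatrix}.$$

Every row of $U(WX_\varepsilon)=BX_\varepsilon$ is a cyclic shift of one of

$$(1-\varepsilon,\ \varepsilon,\ -\varepsilon),\qquad(1,\ 2\varepsilon-1,\ -2\varepsilon),\qquad(-1,\ 1-2\varepsilon,\ 2\varepsilon).$$

In each case, the positive entries sum to $1$. Hence, all the states $WX_\varepsilon$ have the same outputs as $W=WX_0$, and $U$ is not PE for $W$.

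This input satisfies the rank condition. The rank test does not apply because some pre-activations vanish, and $\sigma$ is not differentiable at zero. The remedy adopted in [5] is to avoid such inputs. We instead use them to rule out negative entries like those of $X_\varepsilon$.

### B. A Sufficient Condition for a Locally Observable State

The last assertion of the following theorem is [4, Th. 1].

**Theorem 1.** *Let $m=n$, let $W$ be non-singular, and let $v_1^\top,\dots,v_n^\top$ be the rows of $W^{-1}$. If $W'\in\mathbb R^{n\times n}$ has the same outputs as $W$ on the $3n$ inputs*

$$-v_i,\qquad v_i,\qquad v_i-\sum_{k\ne i}v_k,\qquad i\in\mathbb Z_{[1,n]},\tag{2}$$

*then $W'$ is a column permutation of $W$. In particular, $W$ is locally observable.*

*Proof.* Let $X=W^{-1}W'$, with entries $x_{ij}=v_i^\top w_j'$. For each $i$, the outputs of $W$ on (2) are $0,1,1$. Hence,

$$\sum_j\sigma(-x_{ij})=0,\qquad\sum_j\sigma(x_{ij})=1,\qquad\sum_j\sigma\Big(x_{ij}-\sum_{k\ne i}x_{kj}\Big)=1.$$

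By the first equation, $X$ is nonnegative. By the second, each row of $X$ sums to $1$. The third sum is termwise at most the second, and it would be strictly smaller if a positive $x_{ij}$ shared its column with another positive entry. Thus, each of the $n$ columns has at most one nonzero entry, while each of the $n$ rows has at least one. Every row and column therefore has exactly one nonzero entry, equal to $1$, so $W'=WX$ is a column permutation of $W$. There are finitely many of these, so some neighborhood of $W$ contains none except $W$. ∎

**Remark 1.** The rank condition requires $N\ge n^2$ [4, Remark 1], but the shortest PE input for a non-singular $W$ has length between $n$ and $n+2+\lceil\log_2n\rceil$. The lower bound holds because $\mathscr H_U(W\operatorname{diag}(d))=\sigma(UW)d$ is linear in the positive vector $d\in\mathbb R^n$.

For the upper bound, apply $v_1,\dots,v_n$ and $\pm\sum_iv_i$. Agreement of the outputs gives $\sum_j\sigma(x_{ij})=1$ and, since $\sigma(a)-\sigma(-a)=a$, also $\sum_{i,j}x_{ij}=n$. Hence, $X$ is nonnegative with unit row sums. Next, use binary digits to choose $\lceil\log_2n\rceil$ sets $S\subseteq\mathbb Z_{[1,n]}$ that separate all pairs of indices, and apply $\sum_{i\in S}v_i-\sum_{i\notin S}v_i$. The output equals $|S|$ only if no column of $X$ has positive entries both inside and outside $S$. So $X$ is again a permutation matrix.

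### C. Persistently Exciting Input Design

The input (2) separates one state from its neighbors. The designs in [4], [5] serve a whole set of states at once. They follow from the next result, which holds for all $m$ and $n$.

**Theorem 2.** *Let $U=[U_1^\top,\dots,U_n^\top]^\top$ have non-singular blocks $U_k\in\mathbb R^{m\times m}$, and let $T\in\{0,1\}^{n\times n}$ be non-singular. For every $W$ in*

$$\mathcal C=\{W\in\mathbb R^{m\times n}:\chi(UW)=T\otimes\mathbf 1_m\},$$

*the following statements hold.*

1. *The rank condition holds at $W$ under $U$, and the output blocks $Y_k=\mathscr H_{U_k}(W)$ satisfy*
$$W=[U_1^{-1}Y_1,\dots,U_n^{-1}Y_n]\,T^{-\top}.\tag{3}$$
2. *If $UW$ has no zero entry, then $U$ is PE for $W$.*
3. *With or without zero entries, $W$ is locally observable. A PE input has the blocks $PU_k$, where $P=\mathrm I_m+\mathbf 1_m\mathbf 1_m^\top$.*

*Proof.* 1) Let $t_k^\top$ be the $k$th row of $T$. It marks the nodes that are active throughout block $k$, so $Y_k=U_kWt_k$. This gives (3). The Jacobian is the matrix of the linear map $\Delta\mapsto(U_k\Delta t_k)_{k=1}^n$, which the same formula inverts.

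2) Nonzero entries of $UW$ keep their signs under small changes of $W$. Thus, $\mathcal C$ is a neighborhood of $W$, and $\mathscr H_U$ is injective on it by (3).

3) Since $T$ has no zero column, neither has $W$, and hence neither has $U_kW$. Each column of $U_kW$ is therefore either positive, or nonpositive and nonzero. As $P$ has positive entries, the corresponding column of $PU_kW$ is strictly positive or strictly negative, respectively. Since $P$ is positive definite, the blocks $PU_k$ are non-singular, and 2) applies to them. ∎

We now specialize to the setting of [4, Ths. 2 and 3]. The first of those theorems is the case $K=0$, $W'=W$.

**Theorem 3.** *Let $m=n$, and let $W,B_1,\dots,B_n\in\mathbb R^{n\times n}$ and $T\in\{0,1\}^{n\times n}$ be non-singular. Suppose that $B=[B_1^\top,\dots,B_n^\top]^\top$ satisfies $\chi(B)=T\otimes\mathbf 1_n$, and set $U=BW^{-1}$. Let $W'$ satisfy*

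$$U(W'-W)=K\circ UW$$

*for some $K$ with all entries greater than $-1$. Then $W'$ is locally observable, and the rank condition holds at $W'$ under $U$. If $B$ has no zero entry, then $U$ is PE for $W'$.*

*Proof.* The blocks $B_kW^{-1}$ are non-singular, and each entry of $UW'=B+K\circ B$ is a positive multiple of the corresponding entry of $B$. Apply Theorem 2 to $W'$. ∎

In [4], the last conclusion is stated without the restriction on $B$. Example 1, where $T=\mathrm I_3$ and $K=0$, shows that it is false in that generality. The restriction costs little, since a footnote in [4, Sec. III-C] already observes that zero entries can be perturbed away.

**Remark 2.** Theorem 2 also yields [5, Th. 1]. The hypothesis there is that the patterns $\chi(W^\top u)$, taken over all $u$ for which $W^\top u$ has no zero entry, span $\mathbb R^n$. Choose linearly independent patterns $t_1,\dots,t_n$. The set of such $u$ with pattern $t_k$ is open and nonempty, so it contains a basis of $\mathbb R^m$. Taking this basis as the rows of $U_k$ gives a PE input of length $mn$ that satisfies the rank condition. For square non-singular $W$, every pattern occurs, and we recover the length $n^2$ of [4] for every $n$.

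## IV. NUMERICAL RESULTS

We return to Example 1 with $W=\mathrm I_3$ and $W'=X_{0.1}$. All values below are exact. The nine inputs of that example give the output $1$ for both states. Under the nine inputs (2), the outputs for each $i$ are $(0,1,1)$ for $W$ and $(0.1,1,0.9)$ for $W'$, so the states are distinguished.

For the design in Theorem 2, statement 3, the first block and its pre-activations are

$$PB_1=\begin{bmatrix}4&-1&-1\\4&-2&-1\\4&-1&-2\end{bmatrix},\qquad PB_1W'=\begin{bmatrix}3.6&-0.4&-1.4\\3.7&-1.3&-1.5\\3.5&-0.3&-2.3\end{bmatrix}.$$

Thus, $Y_1=(3.6,3.7,3.5)^\top$, and (3) returns $(PB_1)^{-1}Y_1=(0.9,-0.1,0.1)^\top$, the first column of $W'$.

## V. CONCLUSION

We proved local observability of every non-singular weight matrix by a counting argument with three inputs per hidden node. These inputs determine the matrix globally, up to the order of the nodes. The input designs of [4] follow from a single reconstruction formula, and they are persistently exciting when no pre-activation vanishes. The counting argument relies on the output weights having a common sign, and we have not addressed output weights of mixed sign.
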